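# Post Hoc Inference After Adaptive Score Projection: A Dimension-Free Error Bound and the Sharp Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

In neuroimaging and genetics, an association with a high-dimensional predictor can be localized by projecting the score vector onto its leading principal components and thresholding the result. The number of components is chosen by testing them in sequence, but the threshold is computed as if that number had been fixed in advance. We ask how far this reuse of the data can raise the familywise error rate. For Gaussian scores with known covariance, we show that a nominal level $\alpha$ becomes at most $\alpha\log(e/\alpha)$, whatever the mean, the covariance, the number of locations and the number of candidate components. At $\alpha=0.05$ the worst case lies between $0.095$ and $0.2$. As $\alpha\to0$ it is asymptotic to $\tfrac12\alpha\log(1/\alpha)/\log\log(1/\alpha)$ for the procedure of Vandekar, Reiss and Shinohara, and we prove a sharp bound of the same order for all convex confidence regions. If the first nonsignificant component is also retained, the worst-case error rate is one. The results give a correction for selection that does not depend on any dimension.

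## 1. Introduction

When an outcome is related to an image measured at thousands of locations, the investigator wants to know where the relationship lies, and separate tests at each location have little power. The projected score test (PST) of Vandekar et al. (2019) addresses this by projecting the score vector onto a subspace of low dimension. A chi-squared statistic tests for any association, and a maxT threshold on the standardized projected scores then localizes it. For a fixed subspace, this *post hoc* step controls the familywise error rate (FWER) of the projected scores.

The subspace in their main analysis is not fixed. Their adaptive principal components (aPCA) procedure tests the first five components jointly and the later ones singly, each at level $\alpha^*=\alpha/(1+\alpha)$, until a test fails to reject. They show that this sequence is a valid test of the global null. The *post hoc* threshold is then computed as for a prespecified subspace. In their simulations the combined procedure had an estimated FWER of $0.06$ at nominal level $0.05$. In this paper, we ask how large that error rate can be.

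One might expect it to approach one as the number of candidate subspaces grows. Intervals that ignore selection can have very low coverage for a fixed regression coefficient (Kabaila and Leeb, 2006). Our target is the projected mean, which changes with the selected model as in Berk et al. (2013). For such targets the closest work is that of Leeb et al. (2015). They computed the coverage of the naive interval exactly for two nested models, and by simulation for larger families, and found moderate undercoverage. Their results give no bound as the number of models grows, and Bachoc et al. (2020) report larger losses in other simulations. Zhao et al. (2021) justify naive inference after the lasso under conditions that make the selection asymptotically deterministic.

Several general corrections are available. Simultaneous inference pays for every candidate model (Berk et al., 2013), and locally simultaneous inference pays for every model that could plausibly have been chosen (Zrnic and Fithian, 2024). Conditional inference is exact (Lee et al., 2016; Fithian et al., 2015), but its intervals can have infinite expected length (Kivaranovic and Leeb, 2021). The correction of Zrnic and Jordan (2023) requires randomized selection. Work on ordered testing, such as Bowers et al. (2026), controls errors among the tests in the sequence, whereas we study a further analysis of the same data.

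Here, we show that sequential selection can be corrected at a cost that depends only on $\alpha$, with no randomization and no condition on signal strength. The first bound is elementary and uses only independence. The main result is the exact worst case as $\alpha\to0$, which is smaller by a factor of order $\log\log(1/\alpha)$ because the acceptance region is convex. We have not found either result in the literature.

Throughout, $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\gamma$ is standard Gaussian measure in the relevant dimension. We define $z_\alpha$ by $2\bar\Phi(z_\alpha)=\alpha$ and write $z_*=z_{\alpha^*}$. For vectors, $\langle x,y\rangle_r=\sum_{k\le r}x_ky_k$ and $|x|_r^2=\langle x,x\rangle_r$. Finally,
$$
L=\log(1/\alpha),\qquad \Lambda=L/\log L .
$$

## 2. The Error Rate After Adaptive Projection

Section 2.1 defines the procedure and gives a bound valid at every level. Section 2.2 gives the sharp rates, and Section 2.3 treats an unknown variance.

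### 2.1 A bound for any number of components

We work in the model in which the *post hoc* threshold is calibrated: the score vector is $S\sim N_p(\mu,\Omega)$ with $\Omega$ known. Let $q_1,\dots,q_R$ be leading orthonormal eigenvectors of $\Omega$, with eigenvalues $d_1^2\ge\dots\ge d_R^2>0$. Let $P_r$ project onto the first $r$ of them. The standardized components are
$$
Z_k=q_k^TS/d_k=\theta_k+\xi_k,\qquad \xi\sim N_R(0,I).
$$
Location $j$ has the loading vector $a_j=(d_1q_{j1},\dots,d_Rq_{jR})$. Its projected score is $(P_rS)_j=\langle a_j,Z\rangle_r$, with standard deviation $|a_j|_r$. Locations with $|a_j|_r=0$ are not tested. The threshold $c_r(\alpha)$ solves
$$
\mathbb P\Big(\max_j\frac{|\langle a_j,\xi\rangle_r|}{|a_j|_r}>c_r(\alpha)\Big)=\alpha, \tag{1}
$$
and the hypothesis $(P_r\mu)_j=0$ is rejected when $|(P_rS)_j|>c_r(\alpha)|a_j|_r$.

The aPCA procedure applies a level $\alpha^*$ chi-squared test to the chunk $(Z_1,\dots,Z_5)$, then to $Z_6$, then to $Z_7$, and so on. It stops at the first non-rejection, and $\hat r$ is the number of components in the rejected chunks. The *post hoc* step is run with $r=\hat r$, and nothing is reported if $\hat r=0$. The FWER is the probability of rejecting at some $j$ with $(P_{\hat r}\mu)_j=0$. We write $W(\alpha,\alpha^*)$ for its supremum over $p$, $R\ge5$, $\mu$ and $\Omega$.

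The upper bounds use only the following structure.

**Definition 2.1.** A *sequential scheme* of level $\alpha$ consists of independent random vectors $X_1,\dots,X_N$, events $B_i$ determined by $X_i$, and events $E_i$ determined by $(X_1,\dots,X_i)$ with $\mathbb P(E_i)\le\alpha$. Put $A_i=B_1\cap\dots\cap B_i$. Let $\hat\imath$ be the largest $i$ for which $A_i$ occurs, or $0$ if there is none. The *error rate* is $\mathbb P(E_{\hat\imath})$, where $E_0=\varnothing$. The scheme is *convex* if the $X_i$ are standard Gaussian vectors and $E_i=\{(X_1,\dots,X_i)\notin K_i\}$ for closed convex sets $K_i$.

For aPCA, $X_i$ is the noise in chunk $i$, $B_i$ is the event that test $i$ rejects, and $E_i$ is the event in (1) with $r=i+4$. This is a convex scheme. Outside $E_i$, the band $(P_rS)_j\pm c_r(\alpha)|a_j|_r$ covers $P_r\mu$ at every location. Our upper bounds therefore apply to false rejections, sign errors and noncoverage alike.

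Let $h_i=1-\mathbb P(B_i)$ for $i\le N$, and let $h_{N+1}=1$. The test that ends the sequence is independent of the data used for inference, so
$$
\mathbb P(E_{\hat\imath})=\sum_{i=1}^N h_{i+1}\,\mathbb P(A_i\cap E_i). \tag{2}
$$

**Theorem 2.2.** *Every sequential scheme of level $\alpha$ satisfies*
$$
\mathbb P(E_{\hat\imath})\le\alpha\log(e/\alpha),
$$
*and no smaller bound holds for all schemes. Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$ the selected index is a value $i$ for which $\mathbb P(E_i\mid\hat\imath=i)\le\alpha/\delta$.*

The proof is in Appendix A.2. The bound is the distribution function of a product of two independent uniform variables, familiar from Fisher's combination test. It also arises in a different problem in Su (2018).

### 2.2 The error rate as $\alpha\to0$

Small levels matter because imaging results are displayed as maps of $-\log_{10}$ adjusted p-values. To attain Theorem 2.2, an error must make a very long run of rejections nearly certain. The next theorem shows that leaving a convex set can do so for only about $\Lambda$ tests.

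**Theorem 2.3.** *Every convex scheme of level $\alpha$ with $h_1,\dots,h_N\le\bar h\le 1$ satisfies*
$$
\mathbb P(E_{\hat\imath})\le\{\bar h+o(1)\}\,\frac{\alpha\log(1/\alpha)}{\log\log(1/\alpha)}\qquad(\alpha\to0),
$$
*where the $o(1)$ term depends on $\alpha$ alone.*

The chunks may have any dimensions and the tests any rejection regions. The theorem is sharp for every $\bar h>0$, and it is attained by the *post hoc* procedure itself.

**Theorem 2.4.** *The worst-case FWER of aPCA followed by post hoc inference has the following properties.*

*(a) For fixed $\alpha^*\in(0,1)$, as $\alpha\to0$,*
$$
W(\alpha,\alpha^*)\sim(1-\alpha^*)\,\frac{\alpha\log(1/\alpha)}{\log\log(1/\alpha)} .
$$
*This remains true if the supremum is restricted to $\mu=0$.*

*(b) For $\alpha^*=\alpha/(1+\alpha)$, as $\alpha\to0$,*
$$
W(\alpha,\alpha^*)\sim\frac12\,\frac{\alpha\log(1/\alpha)}{\log\log(1/\alpha)} .
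$$

*(c) For $\alpha^*=\alpha/(1+\alpha)$ and every $\alpha\in(0,1)$,*
$$
\frac{2\alpha}{1+\alpha}\le W(\alpha,\alpha^*)\le\alpha\log(e/\alpha).
$$

Thus the combined procedure does not control the FWER at any constant multiple of $\alpha$, although its error rate tends to zero with $\alpha$ uniformly over all models. Part (a) describes the calibration of adjusted p-values once the selection level has been set. Part (b) describes the procedure with both levels tied together. The proofs are in Appendices A.3–A.6.

The analysis also reports a p-value $\hat p$, obtained by referring the PST statistic $|Z|_{\hat r}^2$ to $\chi^2_{\hat r}$. Set $\hat p=1$ if $\hat r=0$. The inflation of this p-value is of smaller order.

**Theorem 2.5.** *Let $\mu=0$ and fix $\alpha^*$. If $\alpha\to0$ and $R/L^{1/3}\to\infty$, then*
$$
\mathbb P(\hat p<\alpha)\sim(1-\alpha^*)\,\Gamma(5/3)\,(\pi L/z_*^2)^{1/3}\,\alpha .
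$$

The proof is in Appendix A.7.

### 2.3 The error rate in normal linear models

Suppose that $Y\sim N_n(G\beta,\sigma^2I)$ after the nuisance covariates have been projected out, and let $S=G^TY$. Then $\Omega=\sigma^2G^TG$ has known eigenvectors. Fix $R<n$, and let RSS be the residual sum of squares after regression on the first $R$ principal components of $G$. Let $\bar\sigma^2$ be RSS divided by the lower $\delta$ quantile of $\chi^2_{n-R}$.

**Corollary 2.6.** *Suppose each selection test uses only its own chunk and RSS, as an $F$-test does, and the projected scores are standardized with $\bar\sigma$ in place of $\sigma$. Then the FWER is at most $\alpha\log(e/\alpha)+\delta$ for all $n$, $p$, $\beta$ and $\sigma$.*

To see this, note that RSS is independent of $Z_1,\dots,Z_R$. Conditionally on RSS, Theorem 2.2 applies to the band built with the true $\sigma$. Since $\mathrm{RSS}/\sigma^2$ is noncentral chi-squared, $\bar\sigma\ge\sigma$ with probability at least $1-\delta$. On that event the band built with $\bar\sigma$ is at least as wide.

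## 3. Specifying the Stopping Rule

### 3.1 Retaining the last component tested

An analyst might retain every component that was tested, including the nonsignificant chunk that ended the sequence. Let $W^+(\alpha,\alpha^*)$ be the worst-case FWER of this variant.

**Theorem 3.1.** *$W^+(\alpha,\alpha^*)=1$ for all $\alpha,\alpha^*\in(0,1)$.*

The proof is in Appendix A.8. One extra component removes the guarantee entirely. In particular, no fixed reduction of $\alpha$ protects against all rules for selecting among these subspaces, so Theorem 2.2 cannot be obtained from simultaneous inference.

### 3.2 Other subspaces and more patient rules

The upper bounds do not require principal components. Take any fixed nested subspaces on which $\Omega$ is nondegenerate, such as successive refinements of an anatomical atlas. Gram–Schmidt orthogonalization in the inner product $x^T\Omega y$ produces independent chunks, and the projection onto the $i$th subspace is a linear function of the first $i$ chunks. Testing successive increments of the PST statistic therefore gives a convex scheme.

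One may also stop only after $k$ consecutive non-rejections, and let $\hat\imath$ be the last rejection before that run. The error rate is then at most $k\alpha\log(e/\alpha)$. To see this, pad the sequence with tests that never reject and fix $j\in\{1,\dots,k\}$. Merge the first $j$ tests into a block that always rejects. Merge the rest into consecutive blocks of $k$ tests, each of which rejects if any of its members does. If $\hat\imath\ge1$ and $\hat\imath\equiv j\pmod k$, the merged scheme retains exactly the first $\hat\imath$ chunks. Apply Theorem 2.2 and sum over $j$.

## 4. Corrected *Post Hoc* Inference

Theorem 2.2 gives a correction that leaves the selection step unchanged: replace each adjusted p-value $p_j$ by
$$
p_j\log(e/p_j). \tag{3}
$$
Equivalently, use the threshold $c_{\hat r}(\alpha')$, where $\alpha'\log(e/\alpha')=\alpha$. For $\alpha=0.05$ one may take $\alpha'=0.0087$. The same transformation makes $\hat p$ valid. By Theorem 2.4(a), for fixed $\alpha^*$, a change of level that is valid in all models can improve on (3) by at most a factor of order $\log\log(1/\alpha)$.

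The maximum in (1) is a 1-Lipschitz function of $\xi$. The Gaussian isoperimetric inequality (Appendix A.1) therefore gives
$$
c_r(\alpha')\le c_r(\alpha)+\Phi^{-1}(1-\alpha')-\Phi^{-1}(1-\alpha).
$$
At $\alpha=0.05$ the threshold rises by less than $0.74$ in every model.

For illustration, Vandekar et al. (2019) analyze cortical thickness at 18,715 locations in the Alzheimer's Disease Neuroimaging Initiative data. They report $\hat r=7$, a threshold of $3.2$, and $\hat p<0.001$. If their estimated covariance is treated as known, the corrected threshold is at most $4.0$, compared with a Bonferroni threshold of $4.7$. The corrected PST p-value is below $0.008$. These figures follow from their published summaries; we have not reanalyzed the data.

## 5. Discussion

We have shown that choosing the dimension of a projected score analysis by sequential testing inflates its error rate by a factor bounded in terms of the nominal level alone. The guarantee rests on discarding the component that stops the sequence. Convexity of the acceptance region then determines the exact order and constant of the inflation.

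The results have several limitations. First, they concern Gaussian scores with known eigenvectors. In a generalized linear model the covariance is estimated from the outcome, and we have not quantified that approximation. Second, the sharp constants are asymptotic, and at $\alpha=0.05$ we know the worst case only to about a factor of two. The least favorable models are artificial, and typical inflation may be much smaller. Third, as in the original procedure, the conclusions concern the projected mean and do not transfer to the unprojected scores.

## Appendix A

### A.1 Gaussian inequalities

We use three published results.

**(G1)** (Ehrhard, 1983.) For convex sets $K,K'$ of positive measure and $0<\lambda<1$,
$$
\Phi^{-1}\{\gamma(\lambda K+(1-\lambda)K')\}\ge\lambda\Phi^{-1}\{\gamma(K)\}+(1-\lambda)\Phi^{-1}\{\gamma(K')\}.
$$

**(G2)** (Khatri, 1967; Šidák, 1967; a special case of Royen, 2014.) If $K$ is convex and symmetric about the origin and $J=\{x:|x_k|<t\}$, then $\gamma(K\cap J)\ge\gamma(K)\gamma(J)$. By iteration, $\gamma(J\setminus K)\le\gamma(J)\gamma(K^c)$ whenever $J$ is an intersection of such slabs in distinct coordinates.

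**(G3)** (Borell, 1975.) If $f$ is 1-Lipschitz and $\gamma(f\le c)=\Phi(t)$, then $\gamma(f\le c+x)\ge\Phi(t+x)$ for $x\ge0$.

We also use the standard tail bounds $\mathbb P(\chi_m>\sqrt m+x)\le e^{-x^2/2}$ for $x\ge 0$ and $\mathbb P(\chi_m^2<m/2)\le e^{-m/16}$.

### A.2 Proof of Theorem 2.2

Let $s_i=\mathbb P(A_i)$, with $s_0=1$ and $s_{N+1}=0$, so that $h_{i+1}s_i=s_i-s_{i+1}$. Terms of (2) with $s_i=0$ vanish. Each of the others is at most
$$
h_{i+1}\min(s_i,\alpha)=(s_i-s_{i+1})\min(1,\alpha/s_i)\le\int_{s_{i+1}}^{s_i}\min(1,\alpha/u)\,du .
$$
Their sum is at most $\int_0^1\min(1,\alpha/u)\,du=\alpha\log(e/\alpha)$.

For sharpness, take the $X_i$ uniform and $h_1=\dots=h_N=h$. Choose $E_i\subset A_i$ with probability $\min(s_i,\alpha)$. Then (2) is a Riemann sum that converges to the integral as $N\to\infty$ and then $h\to0$.

For the last assertion, independence gives $\mathbb P(E_i\mid\hat\imath=i)=\mathbb P(A_i\cap E_i)/s_i\le\alpha/s_i$. The event $\{s_{\hat\imath}<\delta\}$ is either empty or equal to $A_i$ for the first $i$ with $s_i<\delta$. Its probability is therefore less than $\delta$. ∎

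### A.3 Convex sets and long runs of rejections

**Lemma A.1.** *For each $\epsilon\in(0,1/2)$ there are $\eta>0$ and $\alpha_0>0$ with the following property. Let $\alpha\le\alpha_0$ and $m=\lceil(1+\epsilon)\Lambda\rceil$. Let $C_1,\dots,C_m$ be Borel sets in Euclidean spaces of any dimensions, with $\gamma(C_k)\le1-\epsilon$. If $K$ is a closed convex subset of the product space and $\gamma(K^c)\le\alpha$, then*
$$
\gamma\big((C_1\times\dots\times C_m)\setminus K\big)\le\alpha L^{-\eta}.
$$

We first reduce the product set to an orthant by Ehrhard's symmetrization. We then show that $K^c$ has much more mass just outside the orthant than inside it. The second step moves points along outer normals, a device used by Ball (1993) and Nazarov (2003) to bound Gaussian perimeter.

*Proof.* **Step 1: reduction to an orthant.** Let $w=\Phi^{-1}(\epsilon)<0$. Write points as $(x,y)$, with $x$ in one block, and let $K_y=\{x:(x,y)\in K\}$. Replace that block by a real coordinate, and replace $K$ by
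$$
K^*=\{(t,y):\Phi(t)\le\gamma(K_y)\}.
$$
Convexity of $K$ gives $K_{\lambda y+(1-\lambda)y'}\supset\lambda K_y+(1-\lambda)K_{y'}$, so $K^*$ is convex by (G1). It is closed because $y\mapsto\gamma(K_y)$ is upper semicontinuous by Fatou's lemma. It has the same measure as $K$ by Fubini's theorem. If $C$ is the set attached to this block, then for every $y$,
$$
\gamma(C\setminus K_y)\le\min\{1-\epsilon,\,1-\gamma(K_y)\}=\gamma\big((w,\infty)\setminus K^*_y\big).
$$
Hence replacing $(C,K)$ by $((w,\infty),K^*)$ does not decrease the quantity to be bounded.

The set $K^*$ is closed under decreasing $t$. If $K$ was closed under decreasing some coordinate of $y$, then so is $K^*$. After treating all $m$ blocks, we may assume that $K\subset\mathbb R^m$ is closed under decreasing any coordinate. It remains to bound $\gamma(O\setminus K)$, where $O=(w,\infty)^m$.

**Step 2: mass just outside the orthant.** Let $F_k$ be the set of points in $(w,\infty)^{m-1}$ that give a point outside $K$ when $w-1$ is inserted as the $k$th coordinate. Write $y_{-k}$ for $y$ with its $k$th coordinate deleted. The $m$ sets
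$$
\{y:\ y_{-k}\in F_k,\ w-1<y_k<w\}
$$
are disjoint, and they lie in $K^c$ by the monotonicity from Step 1. With $\kappa=\Phi(w)-\Phi(w-1)$, it follows that
$$
\sum_{k=1}^m\gamma(F_k)\le\alpha/\kappa. \tag{A1}
$$

**Step 3: moving along normals.** Choose $\delta>0$ with $(1+\delta)^2<1+\epsilon$. Set
$$
\rho^2=2(1+\delta)L,\qquad \nu^2=(1+\delta)/m,\qquad \tau=\nu/(1-\nu^2).
$$
Since $m=o(L)$, we have $\gamma(|x|>\rho)\le\alpha^{1+\delta/2}$ for small $\alpha$. It therefore suffices to bound the measure of $D=\{x\in O\setminus K:|x|\le\rho\}$.

For $x\notin K$, let $\Pi x$ be the nearest point of $K$ and let $u(x)=(x-\Pi x)/|x-\Pi x|$. Every $y\in K$ satisfies $\langle u(x),y-\Pi x\rangle\le0$. Taking $y=\Pi x-e_k$, with $e_k$ the $k$th coordinate vector, shows that $u_k(x)\ge0$. The same inequality shows that
$$
\langle u(x),y-x\rangle\ge0\quad\Longrightarrow\quad y\notin K. \tag{A2}
$$

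The field $u$ is the gradient of the convex function $\operatorname{dist}(\cdot,K)$, so $\langle u(x)-u(x'),x-x'\rangle\ge0$. For $\lambda\ge0$, the map $T_\lambda x=x+\lambda u(x)$ therefore does not decrease distances on $K^c$. Its inverse is 1-Lipschitz, so the image of Lebesgue measure under $T_\lambda$ is dominated by Lebesgue measure. Also $|T_\lambda x|^2\le|x|^2+2\lambda\rho+\lambda^2$ on $D$. Thus, for Borel sets $D'\subset D$ and $C\supset T_\lambda D'$,
$$
\gamma(D')\le e^{\lambda\rho+\lambda^2/2}\,\gamma(C). \tag{A3}
$$

For $1\le k\le m$ and integers $j\ge0$, define
$$
D_{kj}=\{x\in D:\ u_k(x)\le\nu,\ \ j\le x_k-w<j+1\},\qquad \lambda_j=\tau(j+2).
$$
Take $x\in D_{kj}$ and $y=T_{\lambda_j}x$. Since $u(x)$ has nonnegative coordinates, $y\in O$ and $y_k\ge w+j$. Let $y'$ be $y$ with its $k$th coordinate replaced by $w-1$. Then
$$
\langle u(x),y'-x\rangle=\lambda_j\{1-u_k(x)^2\}-u_k(x)(x_k-w+1)\ge\lambda_j(1-\nu^2)-\nu(j+2)=0 .
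$$
By (A2), $y'\notin K$, so $y_{-k}\in F_k$. Now (A3) gives
$$
\gamma(D_{kj})\le e^{\lambda_j\rho+\lambda_j^2/2}\,\bar\Phi(w+j)\,\gamma(F_k). \tag{A4}
$$

**Step 4: summation.** A unit vector has at most $\nu^{-2}$ coordinates exceeding $\nu$. Each $x\in D$ therefore lies in at least $\delta m/(1+\delta)$ of the sets $D_{kj}$. By (A1) and (A4),
$$
\frac{\delta m}{1+\delta}\,\gamma(D)\le\frac\alpha\kappa\sum_{j\ge0}e^{\lambda_j\rho+\lambda_j^2/2}\,\bar\Phi(w+j).
$$
We have $\bar\Phi(w+j)\le e^{w^2/2}e^{-(w+j)^2/2}$, and $\tau\to0$ as $\alpha\to0$. Completing the square in $j+2$ bounds the series by a constant depending on $\epsilon$ times
$$
\exp\Big\{\frac{(\tau\rho+2-w)^2}{2(1-\tau^2)}\Big\}=L^{(1+\delta)^2/(1+\epsilon)+o(1)},
$$
because $\tau^2\rho^2/2\sim(1+\delta)^2L/m$. Since $m=L^{1-o(1)}$, we obtain $\gamma(D)\le\alpha L^{-2\eta+o(1)}$ with $2\eta=1-(1+\delta)^2/(1+\epsilon)>0$. None of the error terms depends on $K$ or on the $C_k$. ∎

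### A.4 Proof of Theorem 2.3

Fix $\epsilon\in(0,1/2)$, and take $m$ and $\eta$ from Lemma A.1. Divide the tests into consecutive groups, closing a group as soon as the product of its values $1-h_i$ is at most $1-\epsilon$. Let $i_g$ be the last index of the $g$th group, with $i_g=\infty$ if fewer than $g$ groups are closed.

Within a group, the tests before the closing one have $\sum h_i\le-\log(1-\epsilon)\le2\epsilon$. Every group, including a final unclosed one, thus has $\sum h_i\le\bar h+2\epsilon$. Allowing for $h_{N+1}=1$,
$$
\sum_{1\le i\le N,\ i<i_g}h_{i+1}\le g(\bar h+2\epsilon)+1. \tag{A5}
$$
The terms of (2) with $i<i_m$ therefore total at most $\alpha\{m(\bar h+2\epsilon)+1\}$.

For $i\ge i_m$, apply Lemma A.1 with the first $m-1$ groups as blocks, and with tests $i_{m-1}+1,\dots,i$ as the last block. The set $C_k$ is the region on which every test in block $k$ rejects. This gives $\mathbb P(A_i\cap E_i)\le\alpha L^{-\eta}$. Now apply Theorem 2.2 at level $\alpha L^{-\eta}$, with error events $A_i\cap E_i$ for $i\ge i_m$ and empty events otherwise. We obtain
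$$
\sum_{i\ge i_m}h_{i+1}\mathbb P(A_i\cap E_i)\le\alpha L^{-\eta}(1+L+\eta\log L)=o(\alpha\Lambda). \tag{A6}
$$
The error rate is thus at most $\{\bar h+4\epsilon+o(1)\}\alpha\Lambda$, uniformly over schemes. Since $\epsilon$ is arbitrary, the theorem follows. ∎

### A.5 Least favorable models

The lower bounds must respect the orthogonality and ordering of principal components. Let $M$ be a $p\times R$ matrix whose columns are nonzero, orthogonal and strictly decreasing in length. For any $\theta$, the model $\Omega=MM^T$, $\mu=M\theta$ has the rows of $M$ as its loading vectors, and $Z=\theta+\xi$. The next lemma shows that such models can imitate a test of any single contrast.

**Lemma A.2.** *Let $\vartheta,v\in\mathbb R^m$ with $v_1\ne0$, and let $\zeta\sim N_m(0,I)$. Define*
$$
\tilde A_i=\{|\vartheta_k+\zeta_k|>z_*\text{ for all }k\le i\},\qquad \tilde E_i=\{|\langle v,\zeta\rangle_i|>z_\alpha|v|_i\}.
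$$
*Let $\tilde h_i=\mathbb P(|\vartheta_i+\zeta_i|\le z_*)$ for $i\le m$, and let $\tilde h_{m+1}=1$. Then*
$$
W(\alpha,\alpha^*)\ge\tilde h_1\alpha+\sum_{i=1}^m\tilde h_{i+1}\mathbb P(\tilde A_i\cap\tilde E_i), \tag{A7}
$$
$$
W^+(\alpha,\alpha^*)\ge\sum_{i=1}^m\mathbb P\big((\tilde A_{i-1}\setminus\tilde A_i)\cap\tilde E_i\big). \tag{A8}
$$

*Proof.* Take an integer $\ell\ge1$ and a number $t>0$, and let $R=5+\ell+m$. Put
$$
\theta=(0,0,0,0,t^2,\underbrace{t,\dots,t}_{\ell},\vartheta),\qquad b_\sigma=(0,0,0,0,0,\ell^{-3/4}\sigma,v)\quad\text{for }\sigma\in\{-1,1\}^\ell .
$$
Identify $\zeta$ with the last $m$ coordinates of $\xi$. For each $\sigma$ and each $r\in\{5+\ell,\dots,R\}$, include the row
$$
b_{\sigma r}=b_\sigma-t^{-2}\langle b_\sigma,\theta\rangle_r\,e_5 .
$$
Then $\langle b_{\sigma r},\theta\rangle_r=0$, so this location is a true null at dimension $r$. Also $b_{\sigma r}\to b_\sigma$ as $t\to\infty$.

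Further rows make the columns orthogonal. The rows chosen so far have first coordinate zero. Let $V$ be the sum of their outer products on coordinates $2,\dots,R$. Choose a diagonal matrix $\Delta$ with strictly decreasing entries such that $\Delta-V$ is positive definite, and write $\Delta-V=2\sum_{l=1}^{R-1}y_ly_l^T$. Add the rows $(H,y_l)$ and $(H,-y_l)$ for each $l$. Now
$$
M^TM=\operatorname{diag}\{2(R-1)H^2,\Delta\}.
$$
Take $H$ so large that the first entry is strictly the largest and $|y_l|/H\le1/t$ for all $l$.

Let $t\to\infty$. The tests up to dimension $5+\ell$ all reject with probability tending to one. Put $U=\sum_{k=6}^{5+\ell}|\xi_k|$. At dimension $r=5+\ell+i$, where $0\le i\le m$, the largest absolute standardized score among the true nulls $b_{\sigma r}$ converges to
$$
M_i=\frac{|\langle v,\zeta\rangle_i|+\ell^{-3/4}U}{(|v|_i^2+\ell^{-1/2})^{1/2}} .
$$
The maximum in (1) converges to $\max(|\xi_1|,M_i)$, so the threshold converges to the upper $\alpha$ quantile $\tilde c_i$ of that variable. All these limits have continuous distributions. In the limit, a false rejection at this dimension occurs at least on the event $\{M_i>\tilde c_i\}$.

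Now let $\ell\to\infty$. Then $M_i\to\infty$ in probability, so $\tilde c_i\to\infty$ and $\mathbb P(M_i>\tilde c_i)\to\alpha$. For $i=0$ this event is independent of $\zeta$. For $i\ge1$ it has the form $\{|\langle v,\zeta\rangle_i|+o_P(1)>c_i'\}$ with nonrandom $c_i'$, because $\operatorname{Var}(\ell^{-3/4}U)\to0$. Its probability tends to $\alpha$, which forces $c_i'\to z_\alpha|v|_i$. It therefore differs from $\tilde E_i$ by an event of vanishing probability. Summing over the selected dimension gives (A7) and (A8). ∎

We also need the fact that a half-space forces about $\Lambda$ coordinates to be large.

**Lemma A.3.** *Fix $b>0$ and $\epsilon\in(0,1)$. As $\alpha\to0$,*
$$
\mathbb P\Big(\min_{k\le r}\xi_k>b\ \Big|\ \sum_{k\le r}\xi_k>c\sqrt r\Big)\to1,
$$
*uniformly over $1\le r\le(1-\epsilon)\Lambda$ and over $c$ with $\bar\Phi(c)\le\alpha$.*

*Proof.* Given any value of the sum above $c\sqrt r$, each $\xi_k$ is normal with mean at least $c/\sqrt r$ and variance at most one. Since $c^2\ge\{2-o(1)\}L$, a union bound shows that the complementary probability is at most
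$$
r\,\bar\Phi(c/\sqrt r-b)\le L^{1-1/(1-\epsilon)+o(1)}\to0. \qquad ∎
$$

### A.6 Proof of Theorem 2.4

**Part (a).** Each chi-squared test rejects with probability at least $\alpha^*$. The upper bound is therefore Theorem 2.3 with $\bar h=1-\alpha^*$.

For the lower bound, take $\mu=0$ and $R=\lfloor(1-\epsilon)\Lambda\rfloor$. Let the rows of $M$ be $(\omega_1\sigma_1,\dots,\omega_R\sigma_R)$ for all $\sigma\in\{-1,1\}^R$, where $\omega_1>\dots>\omega_R>0$. The columns are orthogonal. As all $\omega_k\to1$, the statistics, the thresholds and the FWER converge, so we may compute with $\omega_k=1$.

At dimension $r$, a false rejection is the union over $\sigma\in\{-1,1\}^r$ of the events $H_\sigma=\{\langle\sigma,\xi\rangle_r>c_r\sqrt r\}$, where $c_r=c_r(\alpha)$. Hence $\bar\Phi(c_r)\le\alpha\le2^r\bar\Phi(c_r)$. Choose $b>0$, depending only on $\alpha^*$, so that all tests up to dimension $r$ reject whenever $\min_{k\le r}|\xi_k|>b$. The $2^r$ events
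$$
H_\sigma\cap\{\sigma_k\xi_k>b\text{ for all }k\le r\}
$$
are disjoint. By Lemma A.3 each has probability $\{1-o(1)\}\bar\Phi(c_r)$. Every one of the $R-4$ terms of (2) is thus at least $\{1-\alpha^*-o(1)\}\alpha$, uniformly in $r$. Let $\epsilon\to0$.

**Part (b), lower bound.** Use (A7) with $m=\lfloor(1-\epsilon)\Lambda\rfloor$, $v=(1,\dots,1)$ and $\vartheta_k=z_*-b$, for a fixed $b>0$. Since $z_*\to\infty$, we have $\tilde h_i=\Phi(b)-\Phi(b-2z_*)\to\Phi(b)$ for $i\le m$. The event $\tilde A_i$ contains $\{\min_{k\le i}\zeta_k>b\}$. Lemma A.3 with $c=z_\alpha$ gives $\mathbb P(\tilde A_i\cap\tilde E_i)\ge\{1-o(1)\}\alpha/2$. Hence
$$
W(\alpha,\alpha^*)\ge\{(1-\epsilon)\Phi(b)/2-o(1)\}\,\alpha\Lambda .
$$
Let $b\to\infty$ and $\epsilon\to0$.

**Part (b), upper bound.** Use the groups of Appendix A.4, and fix $g$ with $(1-\epsilon)^g\le\epsilon$. Suppose that $i\ge i_{2g+1}$. Let $J_1$ be the set of components in groups $2,\dots,g+1$, and let $J_2$ be the set in groups $g+2,\dots,2g+1$. All of these components are tested singly.

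Let $A_i'$ be the image of $A_i$ under $\xi\mapsto-\xi$. The event $E_i$ is invariant under this map, so
$$
2\,\mathbb P(A_i\cap E_i)\le\alpha+\mathbb P(A_i\cap A_i'\cap E_i). \tag{A9}
$$
On $A_i\cap A_i'$, every $k\in J_1\cup J_2$ satisfies $\big||\xi_k|-|\theta_k|\big|>z_*$. Call $k$ *inner* if $|\xi_k|<|\theta_k|-z_*$ and *outer* if $|\xi_k|>|\theta_k|+z_*$.

The test of component $k$ fails to reject with probability $h=\bar\Phi(|\theta_k|-z_*)-\bar\Phi(|\theta_k|+z_*)$. By log-concavity of $\bar\Phi$, the ratio $\bar\Phi(t+z_*)/\bar\Phi(t-z_*)$ is nonincreasing in $t$. Comparison with $t=0$ gives
$$
\mathbb P(k\text{ is outer})=2\bar\Phi(|\theta_k|+z_*)\le\frac{\alpha^*}{1-\alpha^*}\,h=\alpha h .
$$
The values $h$ sum to at most $2g$ over each of $J_1$ and $J_2$. By independence, both sets contain an outer component with probability at most $(2g\alpha)^2$.

Otherwise, on $A_i\cap A_i'$, one of the two sets consists entirely of inner components. For a given set, this event is an intersection of symmetric coordinate slabs. It implies that all tests in $g$ closed groups reject, so it has probability at most $\epsilon$. By (G2), its intersection with $E_i$ has probability at most $\epsilon\alpha$. Thus (A9) gives
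$$
\mathbb P(A_i\cap E_i)\le\alpha\big(\tfrac12+\epsilon+2g^2\alpha\big).
$$

Use this bound for $i_{2g+1}\le i<i_m$, together with (A5) for $\bar h=1$. The terms of (2) with $i<i_{2g+1}$ total $O(\alpha)$ by (A5), and those with $i\ge i_m$ total $o(\alpha\Lambda)$ by (A6). Therefore
$$
W(\alpha,\alpha^*)\le\big\{(\tfrac12+\epsilon)(1+\epsilon)(1+2\epsilon)+o(1)\big\}\alpha\Lambda .
$$
Let $\epsilon\to0$.

**Part (c).** The upper bound is Theorem 2.2. Taking $m=1$, $\vartheta=0$ and $v=1$ in (A7) gives the lower bound $(1-\alpha^*)\alpha+\min(\alpha,\alpha^*)=2\alpha/(1+\alpha)$. ∎

### A.7 Proof of Theorem 2.5

Condition on the event that $|\xi|_r^2$ exceeds its upper $\alpha$ quantile. Let $f_r$ be the conditional probability that all tests up to dimension $r$ reject. By (2),
$$
\mathbb P(\hat p<\alpha)=\alpha\Big\{(1-\alpha^*)\sum_{r=5}^Rf_r+O(1)\Big\}.
$$
Since $\alpha f_r\le(\alpha^*)^{r-4}$, the $f_r$ with $r>CL$ sum to $O(1)$ for a sufficiently large constant $C$.

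Under the conditioning, $(\xi_1,\dots,\xi_r)$ has the law of $\varrho\,\zeta/|\zeta|$, where $\zeta\sim N_r(0,I)$ is independent of the radius $\varrho$. For $r\le CL$ and $C'=(\sqrt C+2)^2$, the tail bounds in Appendix A.1 give $\mathbb P(\varrho^2>C'L)\le\alpha$ and $\mathbb P(|\zeta|^2<r/2)\le e^{-r/16}$. Hence, for some constant $c>0$,
$$
f_r\le\alpha+e^{-r/16}+\mathbb P\Big(|\zeta_1|>z_*\sqrt{r/(2C'L)}\Big)^{r-5}\le\alpha+e^{-r/16}+e^{-c(r-5)^{3/2}/\sqrt L}.
$$
It follows that $\limsup_{\alpha\to0}L^{-1/3}\sum_{r>yL^{1/3}}f_r\to0$ as $y\to\infty$.

Now let $r\sim yL^{1/3}$ with $y>0$ fixed. We have $\varrho^2\ge z_\alpha^2\sim2L$, and $\mathbb P\{\chi_r^2>2(1+\delta)L\}=o(\alpha)$ for every $\delta>0$. Thus $\varrho^2/(2L)\to1$ in probability. Also $|\zeta|^2/r\to1$ in probability, so the first test rejects with probability tending to one. Consequently
$$
\lim f_r=\lim\mathbb P\Big(|\zeta_1|>z_*\sqrt{r/(2L)}\Big)^{r-5}=\exp(-z_*y^{3/2}/\sqrt\pi).
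$$
Bounded convergence on finite ranges of $y$, together with the tail estimate, gives
$$
L^{-1/3}\sum_{r=5}^R f_r\to\int_0^\infty e^{-z_*y^{3/2}/\sqrt\pi}\,dy=\Gamma(5/3)\,(\pi/z_*^2)^{1/3}. \qquad ∎
$$

### A.8 Proof of Theorem 3.1

In Lemma A.2, take $\vartheta_k=z_*+z_\alpha+1$ and $v_k=x^k$, and let $x\to\infty$. The indicator of $\tilde E_i$ converges almost surely to that of $\{|\zeta_i|>z_\alpha\}$. If test $i$ does not reject, then $\zeta_i\le-z_\alpha-1$, so this limiting event occurs. Hence (A8) gives
$$
W^+(\alpha,\alpha^*)\ge1-\mathbb P(\tilde A_m)=1-(1-\tilde h_1)^m .
$$
Here $\tilde h_1>0$ does not depend on $m$. Let $m\to\infty$. ∎
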